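# Factor Scales and Spurious Blocks: The Limiting Posterior of Bayesian Sparse Kronecker Product Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian sparse Kronecker product decomposition builds a coefficient tensor from a location factor and a shape factor, each carrying a shrinkage prior with a fixed global parameter. The likelihood does not determine how scale is divided between the factors. We ask how the posterior divides it, and whether this affects the tensor. For mixed continuous and binary responses, Gaussian images and subexponentially many blocks, we find the joint posterior limit of the signal, the factorization and the sizes of the null blocks. Let the signal occupy $s$ blocks of $d$ voxels, and let $a_1,a_2$ be the tail parameters of the two priors. Suitable global parameters give the oracle posterior if and only if $a_1s\le a_2d$. Otherwise the posterior rescales the factors until null blocks approach the detection threshold. For small global parameters these blocks form a negative binomial point process that does not depend on those parameters. Under horseshoe priors, the largest is a $\mathrm{Beta}(s-d,1)$ multiple of the threshold.

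**keywords:** Bernstein–von Mises theorem; global-local shrinkage; identifiability; mixed-type outcomes; negative binomial process; sparse Kronecker product decomposition

## 1 Introduction

A brain image has far more voxels than a study has subjects, and the relevant voxels often lie in a few regions. The sparse Kronecker product decomposition of Wu and Feng (2023) exploits this through two factors: $\mathbf A$ locates the active blocks and $\mathbf B$ describes their shape. Wu and Feng fix the relative scale of the factors by a norm constraint. The Bayesian version (BSKPD) of Wang and Huang (2025) drops the constraint and gives each factor a three-parameter beta-normal (TPBN) prior with a small, fixed global parameter. Their identifiability analysis maximizes an averaged log-posterior and obtains a balanced factorization, with $\mathbf B^\top\mathbf B$ proportional to $\mathbf A^\top\mathbf A$. It leaves open which factorizations the posterior actually visits, and whether rescaling lets the posterior undo the intended shrinkage.

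Earlier work does not settle this. Suzuki (2015) and Guhaniyogi et al. (2017) give rates and consistency for Bayesian tensor regression. De et al. (2020) and Kobialka et al. (2026) study symmetry and balance of factors under Gaussian priors. For a single coefficient vector, Song and Liang (2023) show that polynomial tails and a small global parameter give an oracle Gaussian posterior. The closest results concern a horseshoe whose global scale is learned. In the normal means model, van der Pas et al. (2017) bound that scale, and Banerjee et al. (2026) locate its empirical Bayes estimate with a sharp constant as the number of signals grows. For orthogonal designs, Wakayama (2026) locates its posterior up to constant factors and shows that a half-Cauchy hyperprior misses the oracle risk. We know of no limit law for the factorization, or for the null coefficients when they fail to vanish.

We obtain (i) a total variation approximation to the posterior of the factorization, at any fixed Kronecker rank; (ii) the point process limit of the null blocks; (iii) the limit law of the squared error; and (iv) a necessary and sufficient condition for some tuning to give the oracle posterior. The results allow more blocks than observations and an unknown latent covariance. A special case gives the limit law of the ordinary fully Bayesian horseshoe with finitely many signals.

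The mechanism is simple. Multiply $\mathbf B$ by $t$ and divide the active rows of $\mathbf A$ by $t$. The signal is unchanged. If these rows lie in the prior tails, the prior mass is multiplied by $t^{2a_1s-2a_2d}$, while every null block grows by the factor $t$. When $a_1s>a_2d$, the posterior therefore increases $t$ until the data can detect the null blocks.

Several ingredients are borrowed. That a redundant multiplicative parameter induces a prior on a scale is familiar from Gelman (2006). The detection threshold is that of sparse testing (Ingster et al., 2010), and inverse-power limits of shrinkage priors appear in McCullagh and Polson (2018). Negative binomial processes and their beta ratios arise in the theory of stable subordinators (Pitman and Yor, 1997; Ipsen and Maller, 2017).

Section 2 sets up the model, Section 3 states the results, and Section 4 gives examples. Section 5 discusses their scope. All proofs are in the Supplementary Material below.

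## 2 Bayesian SKPD

### 2.1 Tensor model with mixed-type responses

After the block rearrangement of Wu and Feng (2023), an image is a $p\times d$ matrix $X$ whose $j$th row lists the voxels of block $j$. A sum of $R$ Kronecker products becomes $\mathbf A\mathbf B^\top$, with $\mathbf A\in\mathbb R^{p\times R}$ and $\mathbf B\in\mathbb R^{d\times R}$.

The data $\mathcal D_n$ are $n$ i.i.d. pairs $(y_i,X_i)$ with $y_i\in\mathbb R^K$. Put $\mathbf C_k=\mathbf A_k\mathbf B_k^\top$ and $\eta_{ik}=\langle X_i,\mathbf C_k\rangle$. Given $X_i$ and an independent latent $U_i\sim N_K(0,\Sigma)$, the responses are independent, and each satisfies
$$
y_{ik}\sim N(\eta_{ik}+U_{ik},1)\qquad\text{or}\qquad \operatorname{logit}\Pr(y_{ik}=1)=\eta_{ik}+U_{ik}.
$$
This is the model of Wang and Huang (2025) without auxiliary covariates. Write $f_\Sigma(y\mid\eta)$ for the response density with $U$ integrated out, and $\psi=\nabla_\eta\log f_\Sigma$. A subscript $0$ marks true values. Let $\mathcal I=E_0[\psi_0\psi_0^\top]$.

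### 2.2 Prior and posterior coordinates

Each row of $\mathbf A_k$ is distributed as $\sqrt{\tau_1\zeta}\,Z$. Here $Z\sim N_R(0,I)$, and $\zeta$ is independent of $Z$ with density $\zeta^{u_1-1}(1+\zeta)^{-u_1-a_1}/\mathrm B(u_1,a_1)$. Rows of $\mathbf B_k$ have the same form with parameters $(a_2,u_2,\tau_2)$. All rows are independent, and $\Sigma$ has an independent, fixed, proper inverse-Wishart prior. For $\iota=1,2$, let $\pi_\iota(\|x\|)$ denote the density of a row when $\tau_\iota=1$. Set
$$
\ell_n=\sqrt{\frac{2\log p}{n}},\qquad
\sigma_n=\ell_n\Big\{\frac{a_1\mathrm B(u_1,a_1)}{p}\Big\}^{1/(2a_1)},\qquad
\lambda_n=\frac{\sqrt{\tau_1\tau_2}}{\sigma_n}.
$$

Let $G_k$ be the upper $R\times R$ block of $\sqrt{\tau_1}\,\mathbf B_k/\sigma_n$. It is invertible almost surely. Define $\tilde{\mathbf A}_k,\tilde{\mathbf B}_k$ by
$$
\mathbf A_k/\sqrt{\tau_1}=\tilde{\mathbf A}_kG_k^{-\top}/\sigma_n,\qquad
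\mathbf B_k/\sqrt{\tau_2}=\tilde{\mathbf B}_kG_k/\lambda_n. \tag{1}
$$
Then $\mathbf C_k=\tilde{\mathbf A}_k\tilde{\mathbf B}_k^\top$, and the upper block of $\tilde{\mathbf B}_k$ is the identity. Thus $G_k$ indexes the factorizations of a given $\mathbf C_k$. Write $\alpha_{kj}$ and $b_{kl}$ for the rows of $\tilde{\mathbf A}_k$ and $\tilde{\mathbf B}_k$, viewed as column vectors.

Let $S$ be the set of truly active blocks and $s=|S|$. Collect the $\alpha_{kj}$, $j\in S$, and the $b_{kl}$, $l>R$, in a vector $\beta$, and put $\vartheta=(\beta,\Sigma)$. The *oracle model* $P_\vartheta$ is the law of $(y,X_S)$ when all other blocks have zero coefficients. Let $J$ be its Fisher information at $\vartheta_0$, let $\Delta_n$ be its score sum divided by $\sqrt n$, and put $\hat\vartheta_n=\vartheta_0+J^{-1}\Delta_n/\sqrt n$. Lemma A.3 shows that $J$ and $\mathcal I$ are positive definite.

## 3 Theoretical Properties

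The following conditions hold throughout. Convergence of posterior quantities is in probability under the true model.

**Condition (H)**

- (H1) $p\ge n$ and $\log p=o(\sqrt n)$.
- (H2) The entries of $X_i$ are independent $N(0,1)$.
- (H3) The integers $K,R,d,s$, the true active coefficients and $\Sigma_0\succ0$ are fixed. Each $\mathbf C_{0k}=\mathbf A_{0k}\mathbf B_{0k}^\top$ has nonzero rows exactly on $S$.

**Regularity conditions**

- (C1) $s,d\ge R$. Any $R$ active rows of $\mathbf A_{0k}$ are linearly independent, as are any $R$ rows of $\mathbf B_{0k}$.
- (C2) $0<a_1<1$ and $a_2,u_1,u_2>0$ are fixed. If $R\ge2$, then $d\ge2R-1+2a_2$.
- (C3) $|\log(\tau_1\tau_2)|=o(n)$.

Condition (C1) holds for generic factors. The range of $a_1$ is the one used by Wang and Huang (2025). Condition (C3) covers constant, polynomially small and subexponentially small global parameters. Two constants govern the results:
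$$
\kappa=s-\frac{a_2}{a_1}\,d,\qquad \kappa_\infty=s+\frac{\min(u_2,R/2)}{a_1}\,d .
$$

### 3.1 Which factorization is chosen

Let $\mu(dG)=|\det G|^{-R}dG$ be Haar measure on the invertible matrices. Define
$$
W_k(G)=\mathcal I_{kk}^{a_1}\,E\|\tilde{\mathbf B}_{0k}GZ\|^{2a_1},
$$
$$
g_{nk}(\beta,G)=|\det G|^{d-s}\prod_{j\in S}\|G^{-1}\alpha_{kj}\|^{-R-2a_1}\prod_{l=1}^d\pi_2\big(\|G^\top b_{kl}\|/\lambda_n\big),
$$
$$
\nu_{nk}(dG)=N_{nk}^{-1}\,g_{nk}(\beta_0,G)\,e^{-W_k(G)}\,\mu(dG),
$$
where $N_{nk}$ is the normalizing constant, finite by Lemma A.2. Asymptotically, $W_k(G)$ is the prior expected number of null blocks above the detection threshold.

**Theorem 3.1.** *The total variation distance between the posterior of $(\vartheta,G_1,\dots,G_K)$ and*
$$
\Pi_n^*=N(\hat\vartheta_n,J^{-1}/n)\otimes\nu_{n1}\otimes\dots\otimes\nu_{nK}
$$
*tends to zero. Under $\nu_{nk}$, the variable $W_k$ behaves as follows.*

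*(a) If $\kappa>0$, it is stochastically at least $\mathrm{Gamma}(\kappa,1)$, and it converges to that law when $\lambda_n\to0$.*

*(b) If $\kappa\le0$ and $\lambda_n\to0$, it converges to zero.*

*(c) If $\lambda_n\to\infty$, it converges to $\mathrm{Gamma}(\kappa_\infty,1)$.*

In case (a), the posterior does not settle on one balanced factorization. The norm of $\mathbf B_k$ stays random and has order $\sigma_n/\sqrt{\tau_1}$, whatever the value of its own global parameter $\tau_2$.

### 3.2 Limit law of the null blocks

For $j\notin S$, let
$$
x_{jk}=\sqrt{\mathcal I_{kk}}\;\|\text{row } j \text{ of }\mathbf C_k\|/\ell_n
$$
be the size of a null block in units of the detection threshold. Call $\varphi$ *admissible* if it is continuous on $[0,\infty)$ and $0\le\varphi(x)\le Cx^2$ for some $C$. Put
$$
\Lambda(\varphi)=\int_0^1(1-e^{-\varphi(x)})\,2a_1x^{-1-2a_1}\,dx .
$$

**Theorem 3.2.** *For admissible $\varphi_1,\dots,\varphi_K$,*
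$$
\sup_{|F|\le1}\Big|E\big[F(\vartheta,G)\,e^{-\sum_k\sum_{j\notin S}\varphi_k(x_{jk})}\mid\mathcal D_n\big]-\int F\,e^{-\sum_kW_k(G_k)\Lambda(\varphi_k)}\,d\Pi_n^*\Big|\to0,
$$
*where $G=(G_1,\dots,G_K)$. Moreover, $\|\mathbf C_{k,S^c}\|_F/(\ell_n\max_{k'}\|G_{k'}\|)$ is bounded in posterior probability.*

Thus, given the factorization, the null block sizes are asymptotically a Poisson process with intensity $W_k\,2a_1x^{-1-2a_1}$ on $(0,1)$. Mixing over $W_k$ gives an explicit law.

**Theorem 3.3.** *Let $\kappa_*=\kappa$ if $\kappa>0$ and $\lambda_n\to0$, and let $\kappa_*=\kappa_\infty$ if $\lambda_n\to\infty$. In either case, the posterior finite-dimensional distributions of the decreasing rearrangement of $(x_{jk})_{j\notin S}$ converge to those of*
$$
x_i^*=Y_1Y_2\cdots Y_i,\qquad Y_i\sim\mathrm{Beta}\big(2a_1(\kappa_*+i-1),1\big)\ \text{independent}.
$$
*The limits for different responses are independent. The posterior law of*
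$$
\frac{n\,\mathcal I_{kk}}{2\log p}\,\|\mathbf C_k-\mathbf C_{0k}\|_F^2
$$
*converges to that of $\sum_i(x_i^*)^2$, which has mean $\kappa_*a_1/(1-a_1)$.*

For $x<1$, the limiting number of null blocks above $x$ is negative binomial with shape $\kappa_*$ and mean $\kappa_*(x^{-2a_1}-1)$. The law does not involve the signal amplitudes.

Say that the posterior has the *oracle property* if, in addition to the Gaussian limit for $\vartheta$, each $\sqrt n\|\mathbf C_{k,S^c}\|_F$ tends to zero in posterior probability.

**Theorem 3.4.** *Some sequence of global parameters satisfying (C3) gives the oracle property if and only if $a_1s\le a_2d$. More precisely:*

*(a) If $a_1s>a_2d$, then for every such sequence and every $x\in(0,1)$,*
$$
\Pi\Big(\max_{j\notin S}x_{jk}>x\;\Big|\;\mathcal D_n\Big)\ge1-x^{2(a_1s-a_2d)}-o_P(1).
$$
*Equality holds in the limit when $\lambda_n\to0$.*

*(b) If $a_1s\le a_2d$, the oracle property holds whenever $\log(1/\lambda_n)/\log\log p\to\infty$, for example when $\tau_1\tau_2=p^{-2-1/a_1}$.*

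In case (a), a Frobenius credible ball around any $\sqrt n$-consistent center needs a radius of order at least $\sqrt{\log p/n}$. The oracle radius has order $1/\sqrt n$.

## 4 Examples

The numbers below evaluate the limit laws; they are not simulations.

### 4.1 Horseshoe priors on both factors

Take $R=1$ and $a_\iota=u_\iota=1/2$. The oracle property is attainable exactly when $s\le d$, that is, when there are no more active blocks than voxels in one block. If $s>d$, moving from weak to very strong global shrinkage only changes the law of the largest null block from $\mathrm{Beta}(s+d,1)$ to $\mathrm{Beta}(s-d,1)$.

The imaging analyses of Wang and Huang (2025) use $d=8$. Suppose $s=40$. Under every tuning, some null block exceeds $90\%$ of the threshold with asymptotic posterior probability at least $1-0.9^{32}\approx0.97$. Under very strong shrinkage, the limit process has on average $32$ null blocks above half the threshold.

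### 4.2 The fully Bayesian horseshoe

With $d=R=K=1$ and $\tau_1=\tau_2=1$, the model is sparse regression with random global scale $|\mathbf B|$. The proofs use $\pi_2$ only through Lemma A.1(a). The Cauchy density has those properties, with $a_2=u_2=1/2$. Hence, for the horseshoe with a half-Cauchy global scale, the posterior limits are
$$
(2/\pi)^{3/2}\sqrt{\mathcal I}\;p\,|\mathbf B|/\ell_n\Rightarrow\mathrm{Gamma}(s+1,1),\qquad \max_{j\notin S}x_{j1}\Rightarrow\mathrm{Beta}(s+1,1).
$$
The constant $(2/\pi)^{3/2}$ agrees with the marginal likelihood expansion in Proposition C.2 of van der Pas et al. (2017).

## 5 Discussion

The rescaling symmetry of BSKPD turns a fixed global parameter into a learned one, with an implicit hyperprior determined by the shape factor. When $a_1s>a_2d$, smaller global parameters cannot remove the resulting spurious blocks. The remedy is to change the tails so that $a_2/a_1\ge s/d$. For $R=1$, an upper bound on $s$ suffices to choose such an $a_2$.

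The results assume independent Gaussian voxels, fixed $s$ and $d$, a correctly specified rank, a common active set and shape factors without zero rows. They describe posterior draws, and do not assert that posterior medians contain spurious blocks. Growing supports and over-specified ranks remain open.

## Supplementary Material

Write $a=a_1$, $\ell=\ell_n$ and $\bar t=\max_k\|G_k\|$, using the operator norm. Positive constants $c,C$ do not depend on $n$. Let $\mathcal N$ be a small bounded neighborhood of $\beta_0$ on which (C1) holds uniformly.

For $j\notin S$, let $\Theta_j$ be the $d\times K$ matrix whose $k$th column is row $j$ of $\mathbf C_k$. Stack these matrices to form $\Theta$, and put $V=\Theta^\top\Theta$. Write $\langle\theta,\theta'\rangle_{\mathcal I}=\operatorname{tr}(\theta\mathcal I\theta'^\top)$, with norm $\|\cdot\|_{\mathcal I}$. Let $P_{\vartheta,\Theta}$ be the law of one full observation.

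The symbols $P_*,E_*$ refer to the prior of $\Theta$ given $(\beta,G)$. Under $P_*$, the $\Theta_j$ are i.i.d. and symmetric, with independent columns distributed as $\sigma_n\sqrt\zeta\,\tilde{\mathbf B}_kG_kZ$.

### A.1 The prior

**Lemma A.1.** *(a) The function $\pi_\iota$ decreases, and $\chi_\iota(r)=r^{R+2a_\iota}\pi_\iota(r)$ increases to a finite limit. At zero, $\chi_\iota$ is regularly varying with index $2a_\iota+\min(2u_\iota,R)$.*

*(b) For $\beta\in\mathcal N$ and $x>0$,*
$$
pP_*(\|\Theta_j\|_F>x\ell)\le C(\bar t/x)^{2a},\qquad
pE_*\big[\|\Theta_j\|_F^2;\ \|\Theta_j\|_F\le x\ell\big]\le C\ell^2\bar t^{2a}x^{2-2a}, \tag{2}
$$
$$
P_*(\|\Theta\|_F>x\bar t\ell)\le Cx^{-2a},\qquad
P_*(\|\Theta_j\|_{\mathcal I}>4\ell)\ge c\min(1,\bar t^{2a}/p). \tag{3}
$$

*(c) Fix $x>0$ and admissible $\varphi_k$. As $n\to\infty$ and $\beta\to\beta_0$, uniformly for bounded $\bar t$,*
$$
\begin{aligned}
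&p\Big(1-E_*\big[e^{-\sum_k\varphi_k(x_{jk})};\ \|\Theta_j\|_{\mathcal I}\le x\ell\big]\Big)\\
&\qquad=\sum_kW_k(G_k)\Big\{x^{-2a}+\int_0^x(1-e^{-\varphi_k(v)})\,2av^{-1-2a}dv\Big\}+o(1).
\end{aligned}\tag{4}
$$

*Proof.* (a) A normal scale mixture is radially decreasing. Substituting $\zeta=r^2v$ gives
$$
\chi_\iota(r)\propto\int_0^\infty v^{-R/2-a_\iota-1}e^{-1/(2v)}\Big(\frac{r^2v}{1+r^2v}\Big)^{u_\iota+a_\iota}dv,
$$
which increases to a finite limit. As $r\to0$, the mixture integral for $\pi_\iota(r)$ is asymptotic to a multiple of $r^{2u_\iota-R}$, $\log(1/r)$ or $1$, according as $2u_\iota$ is below, equal to or above $R$.

(b) The tail $\Pr(\zeta>v)$ is at most $v^{-a}/\{a\mathrm B(u_1,a)\}$, is asymptotic to this bound, and is at least $c\min(1,v^{-a})$. Conditioning on $Z$ gives the first bound in (2). Integrating it gives the second, because $a<1$. For the first bound in (3), truncate the $\Theta_j$ at $x\bar t\ell$ and apply (2), a union bound and Markov's inequality. For the second, use $\|\tilde{\mathbf B}_kG_kZ\|\ge\|G_kZ\|\ge\|G_k\||Z'|$ with $Z'$ standard normal.

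(c) Fix a small $\delta>0$. Dominated convergence in $Z$ gives
$$
pP_*(x_{jk}>v)=W_k(G_k)v^{-2a}+o(1)
$$
uniformly for $v\ge\delta$ and bounded $\bar t$. Two indices $k$ satisfy $x_{jk}>\delta$ with probability $O(p^{-2})$. By (2), the columns with $x_{jk}\le\delta$ affect the left side of (4) through the $\varphi_k$ by $O(\delta^{2-2a})$. If exactly one $x_{jk}$ exceeds $\delta$, then $\|\Theta_j\|_{\mathcal I}/\ell=x_{jk}+O(\delta)$. Let $n\to\infty$ and then $\delta\to0$. ∎

The change of variables (1) has Jacobian $\sigma_n^{-sR}\lambda_n^{-dR}|\det G_k|^{d-R-s}$ on the active rows of $\mathbf A_k$ and all rows of $\mathbf B_k$. The prior density of $(\beta,G)$ with respect to $d\beta\prod_k\mu(dG_k)$ is therefore
$$
\prod_k\Big\{\rho_n\,g_{nk}(\beta,G_k)\prod_{j\in S}\frac{\chi_1(\|G_k^{-1}\alpha_{kj}\|/\sigma_n)}{\chi_1(\infty)}\Big\},
\qquad \rho_n=\chi_1(\infty)^s\sigma_n^{2as}\lambda_n^{-dR}. \tag{5}
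$$
Each ratio in (5) is at most one. It tends to one uniformly for $\beta\in\mathcal N$ and bounded $\bar t$.

Define
$$
\mathcal G_M=\{G:\|G\|\le M,\ \|G\|\|G^{-1}\|\le M\},\qquad
m_n(t)=t^{2as+Rd}\pi_2(t/\lambda_n)^d,\qquad
\omega_n=\int_0^1m_n(t)\frac{dt}t .
$$
The last integral is finite because $r^R\pi_2(r)$ is bounded.

**Lemma A.2.** *For each $c>0$, uniformly in $n$ and $\beta\in\mathcal N$,*
$$
\int g_{nk}(\beta,G)\,e^{-c\|G\|^{2a}}\mu(dG)\le C\omega_n .
$$
*The integral over $\mathcal G_M^c$ is at most $e(M)\omega_n$, where $e(M)\to0$ as $M\to\infty$. Also $N_{nk}\asymp\omega_n$ and $\rho_n\omega_n\ge e^{-o(n)}$.*

*Proof.* Suppress $k$. Write the singular values of $G$ as $te^{-z_i}$ with $0=z_1\le\dots\le z_R$, and put $z_+=\sum_iz_i$. By the Jacobian of the singular value decomposition, $\mu$ is proportional to
$$
\prod_{i<j}\sinh(z_j-z_i)\,\frac{dt}{t}\,dz
$$
times Haar measure on the two orthogonal factors.

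By (C1), for $i\le R$, at most $i-1$ of the $\alpha_j$ lie within a small fixed distance of any subspace of dimension $i-1$. The same holds for the $b_l$. Apply this to the spans of the first and of the last $i-1$ left singular vectors. The $i$th smallest $\|G^{-1}\alpha_j\|$ is then at least $ct^{-1}e^{z_i}$, and the $i$th smallest $\|G^\top b_l\|$ is at least $cte^{-z_{R+1-i}}$. With Lemma A.1(a), this gives
$$
\prod_j\|G^{-1}\alpha_j\|\ge ct^{-s}e^{z_++(s-R)z_R},\qquad
\prod_l\pi_2(\|G^\top b_l\|/\lambda_n)\le C\pi_2(t/\lambda_n)^de^{(R+2a_2)z_+}.
$$
Since $z_+\le Rz_R$, it follows that
$$
g_n(\beta,G)\le Cm_n(t)\,e^{-(d-R+2a-2a_2)z_+}.
$$
The product of hyperbolic sines is at most $e^{(R-1)z_+}$. By (C2), the $z$-integrand is therefore at most $Ce^{-2az_+}$. For $R=1$ there is no $z$-integral.

Because $\pi_2$ decreases, $m_n(t)\le m_n(1)t^{2as+Rd}$ for $t\ge1$, and the reverse inequality holds for $t\le1$. Thus $m_n(1)\le C\omega_n$, and both integral bounds follow.

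We have $W_k(G)\asymp\|G\|^{2a}$, and $g_n\ge cm_n(t)$ when $z_R\le1$. Hence $N_{nk}\asymp\omega_n$. Finally, Lemma A.1(a), (H1) and (C3) give
$$
\rho_n\omega_n\ge c\,\sigma_n^{2as}\min(\lambda_n^{2a_2},\lambda_n^{-R})^d=e^{-o(n)}.\qquad∎
$$

### A.2 The oracle model

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log f_\Sigma(y\mid\cdot)$ is concave. Its Hessian is the conditional mean of the Hessian given $U$, plus the conditional covariance of the gradient given $U$. Hence
$$
-I\preceq\nabla_\eta^2\log f_\Sigma\preceq0. \tag{6}
$$
A continuous response enters only through $y_k-\eta_k$. It follows that $|\psi|\le C(1+|y|+|\eta|)$ for $\Sigma$ near $\Sigma_0$. Both $\psi_\vartheta$ and $\psi_0$ are therefore uniformly sub-Gaussian under $P_\vartheta$ for $\vartheta$ near $\vartheta_0$.

**Lemma A.3.** *The oracle model is differentiable in quadratic mean at $\vartheta_0$, and $J,\mathcal I\succ0$. For each $\delta>0$ there are tests of level $\delta$, based on the oracle data, whose type II error at every $\vartheta$ is at most $C\exp\{-cn\min(|\vartheta-\vartheta_0|^2,1)\}$.*

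*Proof.* The derivative of $f_\Sigma$ in the direction $\dot\Sigma$ is $\frac12\operatorname{tr}(\dot\Sigma\nabla^2_\eta f_\Sigma)$. The scores are thus continuous and polynomially bounded, and the information is continuous. A continuously differentiable root density with continuous information is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

Let $h_k$ be the identity or logistic mean function of response $k$. The derivative of $E[y_k\mid\eta]$ in $\eta_k$ is $Eh_k'>0$. Hence no nonzero linear combination of the entries of $\psi_0$ vanishes, and $\mathcal I\succ0$. For $k\ne l$, Gaussian integration by parts gives
$$
\partial E[y_ky_l\mid\eta]/\partial\Sigma_{kl}=E[h_k'h_l']>0. \tag{7}
$$

*Nonsingularity of $J$.* Suppose the score vanishes in a direction $(\dot\beta,\dot\Sigma)$. Then all conditional moments of $y$ have zero derivative in that direction. For a continuous response, this gives $\dot{\mathbf C}_k=0$ and $\dot\Sigma_{kk}=0$.

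For a binary response, $E[y_k\mid\eta]=H(\eta_k)$. Here $H$ is the distribution function of $L+\sqrt{\Sigma_{0,kk}}\,Z'$, with $L$ standard logistic and $Z'$ independent standard normal. Thus
$$
H'(\eta_k)\langle X_S,\dot{\mathbf C}_k\rangle+\tfrac12\dot\Sigma_{kk}H''(\eta_k)=0\quad\text{for all }X_S .
$$
If $\dot\Sigma_{kk}\ne0$, restricting $X_S$ to multiples of $\mathbf C_{0k,S}$ makes $H''/H'$ linear, so that $H$ is normal. This is impossible because $L$ has nonzero fourth cumulant. So again $\dot\Sigma_{kk}=0$ and $\dot{\mathbf C}_k=0$.

Now (7) gives $\dot\Sigma=0$. The first $R$ columns of $\mathbf C_k$ equal $\tilde{\mathbf A}_k$, which has full column rank. Hence $\beta$ is a smooth function of the $\mathbf C_{k,S}$ near the truth, and $\dot\beta=0$.

*Separation.* We show that weak convergence $P_\vartheta\Rightarrow P_{\vartheta_0}$ along a sequence forces $\vartheta\to\vartheta_0$. For a continuous response, $(y_k,X_S)$ is Gaussian, so $\mathbf C_{k,S}$ and $\Sigma_{kk}$ converge to the truth.

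For a binary response, write $y_k=1\{\langle X_S,\mathbf C_{k,S}\rangle+\sqrt{\Sigma_{kk}}Z'+L>0\}$. Normalize $(\mathbf C_{k,S},\sqrt{\Sigma_{kk}},1)$ to unit length, and take a subsequential limit $(\bar{\mathbf C},v_1,v_2)$. Then
$$
\Pr(v_1Z'+v_2L<\langle X_S,\bar{\mathbf C}\rangle\mid X_S)=H(\langle X_S,\mathbf C_{0k,S}\rangle)\quad\text{almost surely}.
$$
This forces $\bar{\mathbf C}=r\mathbf C_{0k,S}$ for some $r>0$, and $(v_1Z'+v_2L)/r$ must have law $H$. Fourth and second cumulants give $v_2=r$ and $v_1^2=r^2\Sigma_{0,kk}$. So $\mathbf C_{k,S}$ and $\Sigma_{kk}$ converge to the truth here too. By (7), so do the off-diagonal entries of $\Sigma$.

*Tests.* Near $\vartheta_0$, the mean of a sufficiently mildly truncated score has a nonsingular derivative in $\vartheta$. Away from $\vartheta_0$, the separation property supplies finitely many bounded continuous statistics whose mean vector stays away from its true value. Together they form a bounded vector $\Upsilon$ with
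$$
|E_\vartheta\Upsilon-E_0\Upsilon|\ge c\min(|\vartheta-\vartheta_0|,1).
$$
Reject when the sample mean of $\Upsilon$ differs from $E_0\Upsilon$ by more than $C_\delta/\sqrt n$. Hoeffding's inequality gives both error bounds. ∎

### A.3 Detectable and undetectable null blocks

The null blocks add an independent $N(0,V)$ vector to the linear predictor. Under $P_{\vartheta,\Theta}$, the oracle data therefore have exactly the law $P_{\vartheta^*}$, where
$$
\vartheta^*=(\beta,\Sigma+V).
$$
For $0<\epsilon\le1$, let $D_\epsilon$ count the $j\notin S$ with $\|\Theta_j\|_{\mathcal I}>(1+3\epsilon)\ell$.

**Lemma A.4.** *For each $\delta$ and $\epsilon$ there are tests $T_n$ of asymptotic level at most $\delta$ such that, for all $(\vartheta,\Theta)$,*
$$
P^n_{\vartheta,\Theta}(T_n=0)\le C\,1\{\beta\in\mathcal N\}\,e^{-cn|\vartheta^*-\vartheta_0|^2}p^{-cD_\epsilon}+Ce^{-cn}.
$$

*Proof.* Let $X_{ij}\in\mathbb R^d$ be block $j$ of image $i$, and put
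$$
\widehat\Theta_j=n^{-1}\sum_iX_{ij}\psi_{0i}^\top\mathcal I^{-1}.
$$
Reject if the test of Lemma A.3 rejects, or if $\max_{j\notin S}\|\widehat\Theta_j\|_{\mathcal I}>(1+\epsilon)\ell$.

Under the truth, $\widehat\Theta_j$ is centered Gaussian given the oracle data. With probability tending to one, $n^{-1}\sum_i\psi_{0i}\psi_{0i}^\top\preceq(1+\epsilon)\mathcal I$. On that event, $n\|\widehat\Theta_j\|_{\mathcal I}^2$ is stochastically at most $(1+\epsilon)\chi^2_{dK}$. A union bound shows that the second test has level $o(1)$.

Fix a small $r>0$. If $|\vartheta^*-\vartheta_0|>r$, Lemma A.3 gives the claim. Otherwise $\beta\in\mathcal N$, and Gaussian integration by parts gives
$$
E_{\vartheta,\Theta}\widehat\Theta_j=\Theta_j\,E_{\vartheta^*}[\psi_{\vartheta^*}\psi_0^\top]\,\mathcal I^{-1}.
$$
The matrix multiplying $\Theta_j$ tends to the identity as $r\to0$. For each $j$ counted by $D_\epsilon$, put $e_j=\Theta_j/\|\Theta_j\|_{\mathcal I}$. For small $r$, the sum $\sum_j\langle\widehat\Theta_j,e_j\rangle_{\mathcal I}$ over these $j$ has mean at least $(1+2\epsilon)D_\epsilon\ell$. On acceptance, it is at most $(1+\epsilon)D_\epsilon\ell$.

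This sum is the average of the i.i.d. variables $(\sum_je_j^\top X_{ij})^\top\psi_{0i}$. Each is an inner product of sub-Gaussian vectors, with subexponential norm at most $C\sqrt{D_\epsilon}$. Bernstein's inequality bounds the acceptance probability by
$$
\exp\{-cn\min(D_\epsilon\ell^2,\sqrt{D_\epsilon}\,\ell)\}\le p^{-c'D_\epsilon}+e^{-c'n}.
$$
Take the geometric mean of this bound and the one in Lemma A.3. ∎

**Lemma A.5.** *Let $\vartheta_n\to\vartheta_0$ and $0<\epsilon<1$. Under $Q_n$, let the $\Theta_j$ be i.i.d. and symmetric, with $\|\Theta_j\|_{\mathcal I}\le(1-\epsilon)\ell$ and $E\|\Theta_j\|_F^2\le C\ell^2/p$. Then*
$$
\Big\|\int P^n_{\vartheta_n,\Theta}\,Q_n(d\Theta)-P^n_{\vartheta_n,0}\Big\|_{TV}\to0 .
$$

*Proof.* Write $\psi=\psi_{\vartheta_n}$. Let $\tilde P_\Theta$ draw the oracle data from $P_{\vartheta_n}$ and then the vectorized null design from $N(\Theta\psi,I)$. Put $w=\sum_{j\notin S}\Theta_j^\top X_j$. By (6),
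$$
\log\frac{dP_{\vartheta_n,\Theta}}{d\tilde P_\Theta}
=\log\frac{f(y\mid\eta+w)}{f(y\mid\eta)}-w^\top\psi+\tfrac12\psi^\top V\psi
\ \in\ \big[-\tfrac12|w|^2,\ \tfrac12\psi^\top V\psi\big].
$$
Under $\tilde P_\Theta$, we have $w\mid\psi\sim N(V\psi,V)$, and $\psi$ is sub-Gaussian. For small $\|V\|$, the squared Hellinger distance is therefore at most
$$
\tilde E\big[(|w|^2+\psi^\top V\psi)^2e^{\psi^\top V\psi/2}\big]\le C\|V\|^2 .
$$
Hence $\|P^n_{\vartheta_n,\Theta}-\tilde P^n_\Theta\|_{TV}\le C\sqrt n\|V\|$, which is trivially true for larger $\|V\|$ as well. Its $Q_n$-mean is $O(\sqrt n\,\ell^2)=o(1)$ by (H1).

Now condition on the oracle data, and put $\hat{\mathcal I}=n^{-1}\sum_i\psi_i\psi_i^\top$. With probability tending to one, $\mathcal I/2\preceq\hat{\mathcal I}\preceq(1+\epsilon)\mathcal I$. The likelihood ratio of $\int\tilde P^n_\Theta\,dQ_n$ to $P^n_{\vartheta_n,0}$ is $\prod_j\mathcal R(Z_j)$, where the $Z_j$ are independent standard normal vectors in $\mathbb R^{dK}$ and
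$$
\mathcal R(z)=E_\xi\big[e^{-|\xi|^2/2}\cosh\langle\xi,z\rangle\big],\qquad \xi=\operatorname{vec}\{\Theta_j(n\hat{\mathcal I})^{1/2}\}.
$$
Here $|\xi|^2\le2(1-\epsilon)\log p$ and $E|\xi|^2\le C\log p/p$.

Let $q=1+\epsilon$. For fixed $\xi$,
$$
\big\|e^{-|\xi|^2/2}\cosh\langle\xi,Z_j\rangle-1\big\|_{L^q}\le2|\xi|^2e^{\epsilon|\xi|^2/2}.
$$
Indeed, for $|\xi|\le1$ the squared $L^2$ norm is $\cosh(|\xi|^2)-1\le|\xi|^4$. For $|\xi|>1$, use $\|e^{\langle\xi,Z_j\rangle-|\xi|^2/2}\|_{L^q}=e^{\epsilon|\xi|^2/2}$. Minkowski's inequality now gives
$$
E(\sqrt{\mathcal R}-1)^2\le E|\mathcal R-1|^q\le\big(Cp^{-1+\epsilon(1-\epsilon)}\log p\big)^{1+\epsilon}\le C'p^{-1-\epsilon^3}(\log p)^2 .
$$
Squared Hellinger distance is subadditive over the at most $p$ factors, which proves the claim. ∎

### A.4 Proofs of the theorems

**Proof of Theorem 3.2.** Let $L_n(\vartheta,\Theta)$ be the likelihood ratio to the truth, and let $\Pi$ be the prior. Set
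$$
\mathcal Z_n=n^{-\dim\vartheta/2}\prod_k(\rho_nN_{nk}),\qquad
\mathcal L(\mathcal E)=\mathcal Z_n^{-1}\int_{\mathcal E}L_n\,d\Pi .
$$
Lemma A.2 gives $\mathcal Z_n\ge e^{-o(n)}$. By Fubini's theorem,
$$
E_0\mathcal L(\mathcal E)=\Pi(\mathcal E)/\mathcal Z_n,\qquad
E_0[(1-T_n)\mathcal L(\mathcal E)]=\mathcal Z_n^{-1}\int_{\mathcal E}P^n_{\vartheta,\Theta}(T_n=0)\,d\Pi. \tag{8}
$$

Put $h=\sqrt n(\vartheta-\vartheta_0)$ and $\mathcal E_M=\{|h|\le M,\ G_k\in\mathcal G_M\text{ for all }k\}$. On $\mathcal E_M$, Lemma A.1(a) gives $g_{nk}(\beta,G_k)/g_{nk}(\beta_0,G_k)\to1$ uniformly. By (5), the prior of $(h,G)$ divided by $\mathcal Z_n$ is, uniformly on $\mathcal E_M$,
$$
\{c_\Sigma+o(1)\}\,dh\prod_ke^{W_k(G_k)}\nu_{nk}(dG_k), \tag{9}
$$
where $c_\Sigma>0$ is the prior density at $\Sigma_0$. In particular, $\Pi(\mathcal E_M)\le C_M\mathcal Z_n$.

*Step 1: localization.* Define $\mathcal E_M^*$ like $\mathcal E_M$, with $\vartheta^*$ in place of $\vartheta$. Apply (8) to its complement, using Lemma A.4 with $\epsilon=1$.

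Integrate first over $\Sigma$. Its prior density is bounded, and $\Sigma\mapsto\Sigma+V$ is a translation. The resulting bound depends on $\Theta$ only through $p^{-cD_1}$. Since $D_1$ is binomial under $P_*$, (3) and $p\ge n$ give
$$
E_*\,p^{-cD_1}\le\exp\Big(-c'\sum_k\|G_k\|^{2a}\Big)+e^{-c'n}.
$$
The terms exponentially small in $n$ are integrated against a probability measure, and contribute $O(e^{-cn}/\mathcal Z_n)=o(1)$. For the remaining term, (5) and Lemma A.2 give
$$
E_0\big[(1-T_n)\mathcal L((\mathcal E_M^*)^c)\big]\le C\int_{|h|>M}e^{-c|h|^2}dh+Ce(M)+o(1),
$$
with constants depending on the level $\delta$ but not on $M$.

On $\mathcal E_M^*\setminus\mathcal E_{2M}$ we have $\|\Theta\|_F^2>M/\sqrt n$. By (3) and $\sqrt n\,\ell^2\to0$, this has $P_*$-probability $o(1)$, uniformly for $\bar t\le M$. The same integration then gives $\Pi(\mathcal E_M^*\setminus\mathcal E_{2M})=o(\mathcal Z_n)$. Since $\delta$ is arbitrary, $\mathcal L(\mathcal E_M^c)\to0$ in probability as $n\to\infty$ and then $M\to\infty$.

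*Step 2: removal of detectable blocks.* For small $\epsilon$, let $\mathcal U_\epsilon=\{\max_j\|\Theta_j\|_{\mathcal I}\le(1-\epsilon)\ell\}$. On $\mathcal E_M$, apply (4) with $\varphi_k=0$. The $P_*$-probability that some $\|\Theta_j\|_{\mathcal I}/\ell$ lies in $(1-\epsilon,1+3\epsilon]$ is at most $C_M\epsilon+o(1)$. By the first identity in (8), this event contributes at most $C_M'\epsilon+o(1)$ in expectation.

On the rest of $\mathcal E_M\setminus\mathcal U_\epsilon$ we have $D_\epsilon\ge1$, so the type II error in Lemma A.4 is uniformly $o(1)$. By the second identity in (8), this part contributes $o_P(1)$.

*Step 3: the main term.* Put $\Phi=\sum_{k}\sum_{j\notin S}\varphi_k(x_{jk})$ and $\gamma_n=E_*[1_{\mathcal U_\epsilon}e^{-\Phi}]$. By independence and (4), uniformly on $\mathcal E_M$,
$$
\gamma_n=\exp\Big[-\sum_kW_k(G_k)\{1+\Lambda(\varphi_k)\}\Big]+O_M(\epsilon)+o(1). \tag{10}
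$$
The law $\gamma_n^{-1}1_{\mathcal U_\epsilon}e^{-\Phi}\,dP_*$ makes the $\Theta_j$ i.i.d. and symmetric. By (2), it satisfies the hypotheses of Lemma A.5. That lemma holds along arbitrary sequences, so uniformly on $\mathcal E_M$,
$$
E_0\big|E_*[L_n1_{\mathcal U_\epsilon}e^{-\Phi}]-\gamma_nL_n(\vartheta,0)\big|\to0. \tag{11}
$$

Differentiability in quadratic mean gives, for each $h$,
$$
\log L_n(\vartheta_0+h/\sqrt n,0)=h^\top\Delta_n-\tfrac12h^\top Jh+o_P(1)
$$
(van der Vaart, 1998, Theorem 7.2). These likelihood ratios are uniformly integrable, because both they and their limit have mean one. Restricting to bounded $\Delta_n$ and applying dominated convergence yields
$$
\int_{|h|\le M}\big|L_n(\vartheta_0+h/\sqrt n,0)-e^{h^\top\Delta_n-h^\top Jh/2}\big|\,dh=o_P(1). \tag{12}
$$

Combine (9)–(12). The factors $e^{W_k}$ in (9) cancel the factors $e^{-W_k}$ in (10). Let $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$, using Steps 1 and 2 and $\nu_{nk}(\mathcal G_M^c)\le Ce(M)$. Uniformly over $|F|\le1$,
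$$
\mathcal Z_n^{-1}\int Fe^{-\Phi}L_n\,d\Pi
=c_\Sigma\int F\,e^{-\sum_kW_k\Lambda(\varphi_k)}\,e^{h^\top\Delta_n-h^\top Jh/2}\,dh\prod_kd\nu_{nk}+o_P(1).
$$
For $F=1$ and $\Phi=0$, the integral on the right is at least $\int e^{-h^\top Jh/2}dh>0$. Dividing by this case proves the first assertion.

Finally, (3) and (8) give $E_0\mathcal L(\mathcal E_M\cap\{\|\Theta\|_F>x\bar t\ell\})\le C_Mx^{-2a}$. Together with Step 1, this proves the second assertion. ∎

**Proof of Theorem 3.1.** The total variation statement is Theorem 3.2 with all $\varphi_k=0$.

Write $G=w^{1/(2a)}\bar G$ with $W_k(\bar G)=1$, so that $W_k(G)=w$. Haar measure factors as $dw/w$ times a measure on $\bar G$. Under $\nu_{nk}$, the conditional density of $w$ given $\bar G$ is therefore proportional to
$$
w^{\kappa-1}e^{-w}\prod_{l=1}^d\chi_2\big(w^{1/(2a)}\|\bar G^\top b_{0,kl}\|/\lambda_n\big). \tag{13}
$$
By Lemma A.2, $\bar G$ is tight in the group of invertible matrices. For limits we may thus restrict it to a compact set.

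(a) The product in (13) increases in $w$, which gives the stochastic ordering. As $\lambda_n\to0$, it converges boundedly to a positive constant.

(b) Suppose $\kappa\le0$ and $\lambda_n^{2a}<w_0\le1$. The product is bounded above, and it is bounded below for $w\ge\lambda_n^{2a}$. Since $w^\kappa$ is nonincreasing,
$$
\nu_{nk}(W_k>w_0\mid\bar G)\le C\,\frac{\int_{w_0}^\infty w^{\kappa-1}e^{-w}dw}{\int_{\lambda_n^{2a}}^{w_0}w^{\kappa-1}dw}\le C\,\frac{1+\log(1/w_0)}{\log(w_0/\lambda_n^{2a})}. \tag{14}
$$
This tends to zero for fixed $w_0$.

(c) Divide the product by $\chi_2(1/\lambda_n)^d$. By regular variation, it converges to a multiple of $w^{\kappa_\infty-\kappa}$. Potter's bound for regularly varying functions gives $\chi_2(vr)/\chi_2(r)\le Cv^{2a_2}$ for $v\le1$ and small $r$. For $v\ge1$, the ratio is at most $v^{R+2a_2}$. Thus (13), so normalized, is dominated by $Cw^{s-1}(1+w)^Ce^{-w}$, and the claim follows. ∎

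**Proof of Theorem 3.3.** By Theorems 3.1 and 3.2, the joint posterior Laplace functional converges to $\prod_k\{1+\Lambda(\varphi_k)\}^{-\kappa_*}$. This is the functional of $K$ independent mixed Poisson processes, each with intensity $W\,2ax^{-1-2a}$ on $(0,1)$ and $W\sim\mathrm{Gamma}(\kappa_*,1)$.

Nonnegative continuous functions of compact support in $(0,\infty]$ are admissible. Pass to subsequences along which convergence is almost sure for a countable determining class of them. This gives weak convergence of the point processes on $(0,\infty]$, and hence of their ranked points.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of an independent unit Poisson process, with $\Gamma_0=0$. The ranked limit points solve $W\{(x_i^*)^{-2a}-1\}=\Gamma_i$, so
$$
x_i^*=\{W/(W+\Gamma_i)\}^{1/(2a)}.
$$
The ratios $(W+\Gamma_{i-1})/(W+\Gamma_i)$ are independent $\mathrm{Beta}(\kappa_*+i-1,1)$ variables. This gives the product representation.

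For the squared error, take $\varphi_k(x)=vx^2$ with $v>0$. The active blocks contribute only $O(1/n)$ in posterior probability, by Theorem 3.1. The mean of the limit is $\kappa_*\int_0^12ax^{1-2a}dx=\kappa_*a/(1-a)$. ∎

**Proof of Theorem 3.4.** (a) Let $\varphi$ be admissible and vanish on $[0,x]$. Theorems 3.1(a) and 3.2 give
$$
\Pi\Big(\max_{j\notin S}x_{jk}\le x\;\Big|\;\mathcal D_n\Big)\le\{1+\Lambda(\varphi)\}^{-\kappa}+o_P(1).
$$
The supremum of $\Lambda(\varphi)$ over such functions is $x^{-2a}-1$, and $2a\kappa=2(a_1s-a_2d)$. This proves the bound. Theorem 3.3 gives equality when $\lambda_n\to0$. Since $\sqrt n\,\ell\to\infty$, the oracle property fails.

(b) Take $w_0=(\log p)^{-2a}$ in (14). By Theorem 3.1, $\bar t\le C/\log p$ with posterior probability tending to one. The last assertion of Theorem 3.2 then shows that $\sqrt n\|\Theta\|_F$ is $O((\log p)^{-1/2})$ in posterior probability. For $\tau_1\tau_2=p^{-2-1/a}$, condition (C3) holds and $\lambda_n^2\le C/p$, as required. ∎
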